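\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Sharp Smoothed Conditioning of the Semi-Dual Hessian\\ in Entropic Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton and Sinkhorn solvers for entropic optimal transport are limited by the small eigenvalues of the semi-dual Hessian. In the worst case these decay exponentially as the regularization parameter $\eta$ tends to zero. We show that such decay is confined to exceptional marginals. Fix any $m\times n$ cost matrix with $m\ge n$, any source marginal and any $\eta>0$, and perturb the target marginal by Laplace noise of size $\sigma\le1$ in total variation. For each $k$, with probability at least $0.9$, the $k$-th smallest positive eigenvalue of the normalized Hessian at the optimum is $\Omega\big(\sigma k^2/(mn\log(en/k))\big)$. The bound depends on neither the cost nor $\eta$. For large $n$ and small $\eta$, one-dimensional quadratic transport attains it up to a constant factor: for $k=1$ and every $\sigma\le1/8$, and for all $k$ up to a constant fraction of $n$ when the target is uniform on the simplex. On the perturbed instance, the Sinkhorn algorithm therefore has a polynomial linear rate that is independent of the cost and of $\eta$. With repeated halving of $\eta$, it solves the unregularized problem to accuracy $\varepsilon$ times the largest cost in a number of iterations polynomial in $m$, $n$, $1/\sigma$ and $\log(1/\varepsilon)$. We also obtain polynomial condition numbers for the linear systems of the inexact Bregman sparse Newton method on such instances.
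\end{abstract}

\section{Introduction}

Optimal transport (OT) compares two probability vectors $a\in\R^m_{++}$ and $b\in\R^n_{++}$ through the linear program
\begin{equation}\label{eq:ot}
\min_{X\in\Pi}\ \langle C,X\rangle,\qquad \Pi:=\{X\in\R_+^{m\times n}: X\1=a,\ X^\top\1=b\},
\end{equation}
with cost matrix $C\in\R_+^{m\times n}$. Many large-scale solvers approach it through the entropic problem~\cite{cuturi}
\begin{equation}\label{eq:eot}
\min_{X\in\Pi}\ \langle C,X\rangle+\eta\sum_{i,j}X_{ij}\log X_{ij},
\end{equation}
and drive the effective regularization to zero, either directly or by Bregman proximal steps.

At high accuracy, these solvers depend on the Hessian of the semi-dual of~\eqref{eq:eot}. Newton methods must invert it, and its normalized spectral gap $\lambda_1$ gives the local rate $1-\lambda_1$ of the Sinkhorn algorithm. For their inexact Bregman sparse Newton (IBSN) method, Pan, Li, Dai and Yan~\cite{ibsn} bound its condition number by a quantity exponential in $1/\eta$, and they name conditioning as the first limitation of the method. The exponential cannot be removed in the worst case. If $a=b=(\frac12,\frac12)$, $C_{11}=C_{22}=0$ and $C_{12}=C_{21}=1$, then $\lambda_1\le4e^{-1/\eta}$. Yet their experiments run well at $\eta=10^{-4}$.

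The example relies on an exact balance between a source and a sink, whereas the synthetic marginals in~\cite{ibsn} are random. Randomness alone is not an immediate explanation. There are exponentially many sets of sources and sinks, so random marginals still have exponentially close balances, and the cost is arbitrary.

In this paper we prove that no cost fixed in advance is likely to select such a balance. A small random perturbation of $b$ alone makes the gap polynomial, with a bound in which $C$ and $\eta$ do not appear.

\noindent{\bf Contribution.} For this summary, let $m\ge n$, fix $C$, $a$ and $\eta$, and let $b$ be a Laplace perturbation of size $\sigma\le1$ of an arbitrary probability vector (Section~\ref{sec:model}). Each upper bound on complexity and each lower bound on an eigenvalue holds with probability at least $0.9$.
\begin{itemize}
\item We prove $\lambda_k=\Omega\big(\sigma k^2/(mn\log(en/k))\big)$ for each positive eigenvalue of the normalized Hessian (Theorem~\ref{thm:main}). At the price of a factor $n$ and logarithms, the gap bound holds simultaneously on an interval of values of $\eta$ (Theorem~\ref{thm:path}).
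\item We show that the order $\sigma/(mn\log n)$ of the gap is exact, including the logarithm, for large $n$ and $\sigma\le1/8$. For $b$ uniform on the simplex, the dependence on $k$ is exact up to a constant fraction of the spectrum (Theorem~\ref{thm:lower}).
\item We deduce that, after an explicit initial phase, the Sinkhorn algorithm contracts at rate $1-\Omega(\sigma/(mn\log n))$, and that with $\eta$-scaling its smoothed iteration count is polynomial in the number of accurate digits (Theorems~\ref{thm:sinkhorn} and~\ref{thm:scaling}). The IBSN systems have polynomial condition numbers at all iterates, not only near the solution (Theorem~\ref{thm:ibsn}).
\end{itemize}
All proofs are in Appendix~\ref{app:proofs}.

\noindent{\bf Notation.} We assume $n\ge2$ and write $\Delta$ for the open probability simplex in $\R^n$. For $f\in\R^n$, let $\osc f=\max_jf_j-\min_jf_j$. For $z\in\1^\perp$, let $\tv z=\frac12\|z\|_1$, so that $|f^\top z|\le\osc f\cdot\tv z$. The Euclidean norm is $\|\cdot\|$, the pseudoinverse of $L$ is $L^+$, the $i$-th row of $P$ is the column vector $P_i$, and $C_{\max}=\max_{ij}C_{ij}$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute, and $\delta\in(0,1)$ denotes a failure probability.

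\section{Related Work}

\noindent{\bf Newton methods for OT.} Second-order solvers for~\eqref{eq:eot} include Sinkhorn--Newton~\cite{brauer} and its sparse variants~\cite{tangqiu,ibsn}. The explicit spectral bounds in~\cite{ibsn}, and those for barycenters in~\cite{bary}, pass through a smallest transport probability and are exponential in $1/\eta$. Box-constrained Newton methods~\cite{cmtv} avoid a spectral bound by using Laplacian solvers.

\noindent{\bf Rates for the Sinkhorn algorithm.} For arbitrary costs, the classical linear rate is exponentially close to one~\cite{franklin}. The standard polynomial bounds are sublinear~\cite{awr,dgk,peyre}, as are recent bounds for polynomial annealing schedules~\cite{lipinski}. The local rate is spectral~\cite{knight}, and global rates have been expressed through graph connectivity~\cite{qu}. Better explicit rates are known under additional structure: a regular cost and a regular continuous marginal in~\cite{cdv}, and conditions on the bulk of the scaled cost in~\cite{he}. We place no condition on the cost. The $\eta$-scaling strategy that we analyze is studied in~\cite{schmitzer}.

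\noindent{\bf Smoothed analysis.} The framework is due to Spielman and Teng~\cite{st}. For minimum-cost flow, the analysis of~\cite{brunsch} perturbs every arc cost, whereas we perturb only $n$ numbers. Our noise model is closest to the exponential and log-Lipschitz perturbations used for the simplex method in~\cite{dh,dhu}. At $\eta=0$, our key estimate says that few basic flows are small, and is a relative of the isolation lemma~\cite{mvv}. For $\eta>0$ there is no basis to isolate, and we use leverage scores in its place. Bounding a spectral count by integrating a derivative against the density of the disorder is an idea of Wegner~\cite{wegner}.

\section{Background}

We use the scaled potential $y=\gamma/\eta$, where $\gamma$ is the dual variable of the column constraints. The semi-dual objective of~\eqref{eq:eot} and the associated row-stochastic matrix are
\[
F(y)=\sum_ia_i\log\sum_je^{y_j-C_{ij}/\eta}-b^\top y,\qquad
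P_{ij}(y)=\frac{e^{y_j-C_{ij}/\eta}}{\sum_le^{y_l-C_{il}/\eta}}.
\]
With $q(y)=P(y)^\top a$, the gradient is $q(y)-b$ and the Hessian is
\[
L(y)=\sum_ia_iL_i(y),\qquad L_i=\diag(P_i)-P_iP_i^\top,\qquad f^\top L_if=\Var_{P_i}(f).
\]
The Hessian $H$ of~\cite{ibsn} equals $L/\eta$. The kernel of $L$ is spanned by $\1$, and $F$ has a minimizer for every $b\in\Delta$. Hence $q$ is a smooth diffeomorphism from $\1^\perp$ onto $\Delta$, and the minimizer $y^\star=y^\star(b)$ has derivative $L^+$.

When no argument is shown, $P$, $L_i$ and $L$ are evaluated at $y^\star$ and regarded as functions of $b$. The solution of~\eqref{eq:eot} is then $X=\diag(a)P$. With $D=\diag(b)$, the \emph{normalized Hessian} $D^{-1/2}LD^{-1/2}$ has eigenvalues
\[
0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}\le1.
\]
One Sinkhorn iteration is the map
\begin{equation}\label{eq:sinkhorn}
y\ \longmapsto\ y+\log b-\log q(y).
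\end{equation}
Its Jacobian at $y^\star$ is $I-D^{-1}L$, so its local rate modulo constants is $1-\lambda_1$.

\section{Methodology}

Section~\ref{sec:model} describes the random marginals. Section~\ref{sec:network} interprets the Hessian as an electrical network and states the estimate on which our upper bounds rest.

\subsection{Perturbing the target marginal}\label{sec:model}

Throughout, $C$ and $a$ are fixed first. The vector $b$ is then drawn from a probability density $\nu$ that is Lipschitz on the closed simplex. We define the \emph{roughness} of $\nu$ and a size parameter by
\[
\Lambda:=\int_\Delta\osc\big(\nabla\nu(b)\big)\,db,\qquad M:=(m+n)(n+\Lambda).
\]
The gradient is determined up to a multiple of $\1$, which does not affect its oscillation. Three examples are relevant.
\begin{itemize}
\item \textbf{Uniform law.} A constant density has $\Lambda=0$.
\item \textbf{Laplace perturbation of size $\sigma$.} For any probability vector $\bar b$, let $\nu(b)\propto\exp(-\frac n\sigma\tv{b-\bar b})$. Then $\Lambda\le n/\sigma$. Along each ray from $\bar b$, the distance is a Gamma variable of shape $n-1$ and rate $n/\sigma$, truncated from above. Thus $\E\tv{b-\bar b}\le\sigma$. For $m\ge n$ and $\sigma\le1$ we have $M\le4mn/\sigma$.
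\item \textbf{Normalized uniform entries.} The synthetic tests of~\cite{ibsn} normalize independent uniform variables on $(0,1)$. This gives $\nu(b)\propto(\max_jb_j)^{-n}$, so $\Lambda\le n^2$.
\end{itemize}

\subsection{The Hessian as an electrical network}\label{sec:network}

Join source $i$ to sink $j$ by an edge of conductance $X_{ij}$, and let $R(\cdot,\cdot)$ denote effective resistance in this bipartite network. Eliminating the sources leaves the Laplacian $L$. For two sinks we therefore have $R(j,l)=(e_j-e_l)^\top L^+(e_j-e_l)$. The \emph{resistance diameter} is
\[
\Res:=\max_{\text{sinks }j,l}R(j,l).
\]
The Cauchy--Schwarz inequality, together with the fact that any variance of $f$ is at most $(\osc f)^2/4$, gives
\begin{equation}\label{eq:poincare}
(\osc f)^2\le\Res\,f^\top Lf,\qquad \lambda_1\ge\frac4\Res,\qquad L\succeq\frac4{n\Res}I\ \text{ on }\1^\perp.
\end{equation}
In particular $\Res\ge4$.

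This leads to the question: \textbf{how many of the edges that hold the network together can be weak?} Counting small entries of $X$ does not answer it, because most small entries are irrelevant to connectivity. We weight each edge by its leverage. Define
\[
z_{ij}=e_j-P_i,\qquad r_{ij}=z_{ij}^\top L^+z_{ij},\qquad \tau_{ij}=X_{ij}r_{ij},\qquad t_i=\tr(L_iL^+).
\]
Since $a_iL_i=\sum_jX_{ij}z_{ij}z_{ij}^\top$,
\begin{equation}\label{eq:leverage}
\sum_j\tau_{ij}=a_it_i,\qquad\sum_{i,j}\tau_{ij}=\sum_ia_it_i=n-1.
\end{equation}

\begin{theorem}\label{thm:wegner}
For every fixed $\eta>0$ and every $s>0$,
\[
\E\sum_{(i,j):\ r_{ij}>s}\tau_{ij}\ \le\ \frac{5M}s.
\]
\end{theorem}

The proof moves $b$ in the direction $z_{ij}$. In that direction $X_{ij}$ grows at rate exactly $\tau_{ij}$, while the maximum principle prevents $\tau_{ij}$ from falling quickly. The sum in the theorem is then dominated by the divergence of a vector field of size $n/s$, up to terms that can be averaged separately. The cost enters only through $X$, which is why it is absent from the bound.

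\section{Theoretical Analysis}

We first bound the spectrum, and then apply the bounds to the Sinkhorn algorithm and to IBSN.

\subsection{Spectral bounds}

\begin{theorem}\label{thm:main}
Let $\eta>0$ be fixed before $b$ is drawn.
\begin{enumerate}
\item[(i)] For every $T>0$,
\[
\E\min\{\Res,T\}\le24M\log(e+nT/M).
\]
In particular, $\Res=O\big(M\delta^{-1}\log(n/\delta)\big)$ with probability at least $1-\delta$.
\item[(ii)] For each $1\le k\le n-1$, with probability at least $1-\delta$,
\[
\lambda_k=\Omega\left(\frac{\delta\,k^2}{M\log\big(en/(\delta k)\big)}\right).
\]
\end{enumerate}
\end{theorem}

For $m=n$ and a Laplace perturbation, part (ii) is dimension-free in the bulk. With probability $0.9$, all but a fraction $\theta$ of the positive eigenvalues are $\Omega(\sigma\theta^2/\log(e/\theta))$.

Proximal and annealing methods visit many values of $\eta$, possibly chosen after seeing $b$. The next result covers them with a single draw. We write $\Res_\eta$ and $y^\star_\eta$ to show the dependence on $\eta$.

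\begin{theorem}\label{thm:path}
Fix $0<\eta_-\le\eta_+$ and put $A=nM\big(1+\log(\eta_+/\eta_-)\big)/\delta$. With probability at least $1-\delta$,
\[
\sup_{\eta_-\le\eta\le\eta_+}\Res_\eta=O(A\log^2A).
\]
\end{theorem}

\subsection{Convergence of the Sinkhorn algorithm}

Although $\Res$ is defined at the optimum, it controls convergence from every starting point. The following statement is deterministic.

\begin{theorem}\label{thm:sinkhorn}
Start~\eqref{eq:sinkhorn} at $y^0$, and let $w_0=\osc(y^0-y^\star)$. After $2\lceil\Res w_0\rceil$ iterations, every further iteration multiplies $F(y)-F(y^\star)$ by at most $1-2/(3\Res)$. For $\varepsilon\in(0,1)$, the bounds $\tv{q(y)-b}\le\osc(y-y^\star)\le\varepsilon$ hold after
\[
O\big(\Res\,(w_0+\log(\Res/\varepsilon))\big)
\]
iterations. The choice $y^0=\log b$ gives $w_0\le C_{\max}/\eta$.
\end{theorem}

With Theorem~\ref{thm:main}, this gives a linear rate independent of $C$ and $\eta$. They remain only in $w_0$, and $\eta$-scaling makes that dependence logarithmic. Fix $\eta_0>0$ with $\eta_0\ge C_{\max}$, an integer $S\ge0$ and a tolerance $\varepsilon$. Starting from $y=\log b$, for $s=0,\dots,S$, run~\eqref{eq:sinkhorn} with $\eta_s=2^{-s}\eta_0$ until $\tv{q(y)-b}\le\varepsilon$. Between stages, double $y$, which keeps $\gamma$ fixed.

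\begin{theorem}\label{thm:scaling}
Let $T=c_0(S+1)M\delta^{-1}\log\big(n(S+1)/\delta\big)$ for a sufficiently large absolute constant $c_0$, and let $\varepsilon\le1/(2T)$. With probability at least $1-\delta$, the total number of Sinkhorn iterations in $\eta$-scaling is
\[
O\big(T\,(n\log T+\log(1/\varepsilon))\big).
\]
\end{theorem}

The rounding procedure of~\cite{awr} turns the last iterate into a feasible plan for~\eqref{eq:ot} with objective error $O(\eta_S\log(mn)+\varepsilon C_{\max})$. Taking $\eta_0=C_{\max}$, an error of $\varepsilon'C_{\max}$ thus requires a number of iterations polynomial in $m$, $n$, $\Lambda$, $1/\delta$ and $\log(1/\varepsilon')$.

\subsection{The sparse Newton systems}

IBSN starts from $X^0=ab^\top$. Its $k$-th subproblem is the semi-dual problem with kernel $X^k_{ij}e^{-C_{ij}/\eta}$, and $X^{k+1}$ is the plan $\diag(a)P$ at the last inner iterate. At a point with gradient $g$ and Hessian $H$, it solves a system with matrix $H_\rho+\|g\|I$, where $H_\rho$ is a sparsified Hessian with threshold $\rho=\eta\|g\|/(mn)$. We use only the following facts from~\cite[Theorems 4.1--4.3]{ibsn}, valid for $\eta<m/2$:
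\begin{equation}\label{eq:ibsnfacts}
H_\rho\1=0,\qquad0\preceq H_\rho\preceq\frac1{2\eta}I,\qquad\|H-H_\rho\|\le6\|a\|_\infty\|g\|.
\end{equation}

\begin{theorem}\label{thm:ibsn}
Let $\eta<1/2$. In outer iteration $k$ of IBSN, at every dual point and whatever the accuracy of the earlier solves, the condition number of $H_\rho+\|g\|I$ on $\1^\perp$ is at most
\[
\tfrac32\max\{3n,\sqrt n/\eta\}\ \Res_{\eta/(k+1)}.
\]
Hence, for fixed $\eta$ and $K$, with probability at least $1-\delta$, all systems in the first $K$ outer iterations have condition number $O\big((n+\sqrt n/\eta)A\log^2A\big)$, where $A=nM(1+\log K)/\delta$.
\end{theorem}

The factor $1/\eta$ appears because the shift $\|g\|I$ is not scaled like $H=L/\eta$.

\section{Lower Bounds}

In this section $m\ge n$ and $C_{ij}=(i/m-j/n)^2$. The first result shows that this familiar cost is extremal, up to a constant factor.

\begin{theorem}\label{thm:lower}
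There is an absolute constant $c>0$ such that the following hold for sufficiently large $n$. In each case the conclusion has probability at least $0.9$ for every sufficiently small $\eta$.
\begin{enumerate}
\item[(i)] Let $a=\1/m$, let $b$ be uniform on $\Delta$, and fix $1\le k\le cn$. Then
\[
\lambda_k=O\left(\frac{k^2}{mn\log(en/k)}\right).
\]
\item[(ii)] Let $b$ be the Laplace perturbation of size $\sigma\le1/8$ of $\bar b=(e_1+e_n)/2$. For a suitable fixed $a$,
\[
\lambda_1=O\left(\frac\sigma{mn\log n}\right).
\]
\end{enumerate}
\end{theorem}

Since the local Sinkhorn rate is $1-\lambda_1$, the rate given by Theorems~\ref{thm:main} and~\ref{thm:sinkhorn} has the optimal order. For small perturbations, the cost of order $nM$ per stage in Theorem~\ref{thm:scaling} is also attained, up to logarithms.

\begin{theorem}\label{thm:stage}
Let $n$ be sufficiently large and $\Lambda_0\ge n^3$. There are a marginal $a$ and a density of roughness at most $\Lambda_0$ with the following property. For every sufficiently small $\eta$, with probability at least $1/2$, the Sinkhorn algorithm with parameter $\eta/2$, started at $2y^\star_\eta$, needs $\Omega(mn\Lambda_0)$ iterations to reach $\osc(y-y^\star_{\eta/2})\le1$.
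\end{theorem}

\section{Conclusion}

Exponential ill-conditioning in entropic OT does not survive an inverse-polynomial Laplace perturbation of one marginal. For $m\ge n$, the worst smoothed spectral gap over all costs, marginals and regularization parameters has order $\sigma/(mn\log n)$ in the range of Theorem~\ref{thm:lower}, and it occurs for transport on a line. The same resistance estimate gives smoothed polynomial bounds for high-accuracy Sinkhorn iterations and for the conditioning of sparse Newton systems. Appendix~\ref{app:limits} records what the results do not cover.

\appendix

\section{Limitations}\label{app:limits}

The results concern the perturbed instance. The cost must not depend on the perturbation, and the bounds grow roughly linearly in $1/\delta$. Sharpness refers to bounds that hold for all $\eta$; better bounds may hold when $C_{\max}/\eta$ is moderate. We do not claim that Theorems~\ref{thm:path} and~\ref{thm:ibsn} are sharp, nor the bound for normalized uniform entries. Finally, conjugate gradients terminate within $n-1$ steps in exact arithmetic. Theorem~\ref{thm:ibsn} controls the sensitivity of the Newton systems to errors, and does not improve that count.

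\section{Proofs of Theoretical Results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:wegner}}

Put $d=n-1$. We begin with two facts about the network.

\begin{lemma}\label{lem:network}
\begin{enumerate}
\item[(i)] For $z\in\1^\perp$ and each source $i$, we have $\tv{a_iL_iL^+z}\le\tv z$.
\item[(ii)] For source $i$ and sink $j$, we have $\osc(L^+z_{ij})\le R(i,j)=r_{ij}+1/a_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give the sinks the voltages $v=L^+z$, and give each source $i'$ the voltage $P_{i'}^\top v$. The net current leaving sink $l$ is $(Lv)_l=z_l$, and the net current at each source is zero. The current from sink $l$ to source $i$ is $(a_iL_iv)_l$. Currents flow toward lower voltage, so they decompose into simple paths of total weight $\tv z$. At most this much passes through source $i$, which proves (i).

For (ii), take $z=z_{ij}$ and lower the voltage of source $i$ by $1/a_i$. The current leaving sink $l$ increases by $P_{il}$. We now have a unit current from $j$ to $i$, with voltage drop $v_j-P_i^\top v+1/a_i=r_{ij}+1/a_i$. By the maximum principle, all voltages lie between those of $i$ and $j$.
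\end{proof}

For a vector field $V:\Delta\to\1^\perp$, let $\dv V$ be the trace of its derivative on $\1^\perp$.

\begin{lemma}\label{lem:parts}
Let $V$ be bounded and locally Lipschitz, with $\dv V$ bounded below. Suppose that $V_l(b)\ge-\kappa b_l$ for all $b$ and $l$, with some finite $\kappa$. Then $\E\dv V\le\Lambda\sup_b\tv{V(b)}$.
\end{lemma}

\begin{proof}
Apply the divergence theorem to $\nu V$ on $\Delta_\epsilon=\{b\in\Delta:\min_lb_l\ge\epsilon\}$. On the face $b_l=\epsilon$, the outward component of $V$ is a positive multiple of $-V_l\le\kappa\epsilon$. Hence
\[
\int_{\Delta_\epsilon}\nu\dv V\le-\int_{\Delta_\epsilon}\nabla\nu^\top V+\kappa'\epsilon\le\Lambda\sup\tv V+\kappa'\epsilon,
\]
where $\kappa'$ does not depend on $\epsilon$. Let $\epsilon\to0$, using monotone convergence after adding a constant to $\dv V$.
\end{proof}

The constant $\kappa$ may depend on $C$ and $\eta$, since it disappears in the limit.

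\begin{lemma}\label{lem:moments}
We have $\E t_i\le d+\Lambda$ for each $i$, and
\[
\E\sum_ia_it_i^2\le d^2+m(d+\Lambda)+(2d+m)\Lambda.
\]
\end{lemma}

\begin{proof}
The derivative of $b\mapsto P_i$ is $J_i:=L_iL^+$. Since $0\preceq a_iL_i\preceq L$, the eigenvalues of $a_iJ_i$ lie in $[0,1]$. Thus $t_i$ is bounded and $a_i\tr(J_i^2)\le t_i$.

The field $Z_i=P_i-b$ satisfies $(Z_i)_l\ge-b_l$, $\tv{Z_i}\le1$ and $\dv Z_i=t_i-d$. Lemma~\ref{lem:parts} gives the first claim.

For a smooth field $Z$ with derivative $Z'$, the second derivatives cancel in the identity
\[
\dv\big((\dv Z)Z-Z'Z\big)=(\dv Z)^2-\tr\big((Z')^2\big).
\]
For $Z=Z_i$ we have $Z'=J_i-I$, so the field on the left is $Y_i=(t_i-d+1)Z_i-J_iZ_i$. Put $Y=\sum_ia_iY_i$. By~\eqref{eq:leverage},
\[
\dv Y=\sum_ia_i\big[(t_i-d)^2-\tr(J_i^2)+2t_i-d\big]\ge\sum_ia_it_i^2-d^2-\sum_it_i.
\]
Lemma~\ref{lem:network}(i) gives $\tv Y\le\sum_i\big(a_i(t_i+d)+1\big)=2d+m$. The second claim follows from Lemma~\ref{lem:parts} once we check its boundary condition.

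Let $\beta=e^{2C_{\max}/\eta}$. Entries in one column of $P$ have ratio at most $\beta$, so $b_l/\beta\le P_{il}\le\beta b_l$. Therefore $|(Z_i)_l|\le\beta b_l$, and $-L_{jl}\ge b_jb_l/\beta$ for $j\ne l$. Let $v=L^+Z_i$. At an index $j$ where $v$ is largest,
\[
\beta b_j\ge(Lv)_j\ge b_j(v_j-b^\top v)/\beta.
\]
The same argument at a smallest entry shows that $\osc v\le2\beta^2$. Hence $|(J_iZ_i)_l|\le P_{il}\osc v\le2\beta^3b_l$. The $l$-th coordinate of $Y$ is thus bounded in absolute value by a constant times $b_l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wegner}]
Consider the locally Lipschitz field
\[
V=\sum_{i,j}\omega_{ij}z_{ij},\qquad\omega_{ij}=\min\{X_{ij},\ \tau_{ij}/s\}.
\]
By~\eqref{eq:leverage}, $\tv V\le d/s$. Also $V_l\ge-\sum_{i,j}X_{ij}P_{il}=-b_l$.

Fix $(i,j)$ and a point $b$. Abbreviate $z=z_{ij}$, $r=r_{ij}$ and $v=L^+z$, and let $\partial$ denote the derivative at $b$ in the direction $z$. Then $\partial y^\star=v$, so
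\[
\partial X_{ij}=X_{ij}\,z^\top v=\tau_{ij},\qquad\partial z_{ij}=-L_iv,\qquad\partial r_{ij}=-2v^\top L_iv-v^\top(\partial L)v.
\]
We have $a_iv^\top L_iv\le v^\top Lv=r$. The term $v^\top(\partial L)v$ is the $a$-weighted sum of the third central moments of $v$ under the rows of $P$. It is therefore at most $\osc v\cdot v^\top Lv$, and Lemma~\ref{lem:network}(ii) bounds this by $(r+1/a_i)r$. Thus $\partial r_{ij}\ge-r^2-3r/a_i$. The quadratic term cancels in the derivative of the leverage:
\[
\partial\tau_{ij}=X_{ij}(r^2+\partial r_{ij})\ge-3\tau_{ij}/a_i.
\]
Now $\omega_{ij}=X_{ij}$ where $r_{ij}>s$, and $\omega_{ij}=\tau_{ij}/s$ elsewhere. Almost everywhere, therefore,
\[
\partial\omega_{ij}\ge\tau_{ij}\1_{\{r_{ij}>s\}}-\frac{3\tau_{ij}}{sa_i}.
\]
Since $\dv z_{ij}=-t_i$, we have $\dv(\omega_{ij}z_{ij})=\partial\omega_{ij}-\omega_{ij}t_i$. Summing and using~\eqref{eq:leverage},
\[
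\dv V\ge\sum_{r_{ij}>s}\tau_{ij}-\frac3s\sum_it_i-\frac1s\sum_ia_it_i^2.
\]
The right side is bounded below. Lemmas~\ref{lem:parts} and~\ref{lem:moments} now give
\[
s\,\E\sum_{r_{ij}>s}\tau_{ij}\le d\Lambda+4m(d+\Lambda)+d^2+(2d+m)\Lambda\le5M.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use two classical facts~\cite[Chapters 2 and 4]{lp}. Effective resistance is a metric. A spanning tree drawn with probability proportional to the product of its conductances contains the edge $ij$ with probability $X_{ij}R(i,j)$.

Given $b$, draw such a tree and delete the sources that are leaves. The remaining tree $\mathcal T$ contains every sink. If source $i$ had degree $d_i$, at most $2(d_i-1)$ of its edges remain. Since $\sum_i(d_i-1)=n-1$, the tree $\mathcal T$ has at most $2n$ edges. By Lemma~\ref{lem:network}(ii), $X_{ij}R(i,j)=\tau_{ij}+P_{ij}$, so $\E[d_i-1\mid b]=a_it_i$.

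We count the edges of $\mathcal T$ with $R(i,j)>s$ in two groups.
\begin{itemize}
\item If $r_{ij}\ge1/a_i$, then $r_{ij}>s/2$, and the edge is drawn with probability at most $2\tau_{ij}$. By Theorem~\ref{thm:wegner}, the expected number of these edges is at most $20M/s$.
\item If $r_{ij}<1/a_i$, then $a_i<2/s$. By Lemma~\ref{lem:moments}, the expected number of these edges is at most $\E\sum_{i:\,a_i<2/s}2a_it_i\le4M/s$.
\end{itemize}
The expected count is thus at most $\min\{2n,24M/s\}$. Define the truncated length $W(T)=\sum_{ij\in\mathcal T}\min\{R(i,j),T\}$. Integrating over $s\in(0,T)$ gives
\begin{equation}\label{eq:length}
\E W(T)\le24M\log(e+nT/M).
\end{equation}

(i) The triangle inequality along $\mathcal T$ gives $\min\{\Res,T\}\le W(T)$. For the tail bound, apply Markov's inequality with $T$ a large constant multiple of $M\delta^{-1}\log(n/\delta)$.

(ii) Let
\[
T=\frac{c_1M}{\delta k}\log\frac{en}{\delta k}.
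\]
If the absolute constant $c_1$ is large, \eqref{eq:length} and Markov's inequality give $W(T)\le kT/4$ with probability at least $1-\delta$. We work on this event.

Let $U$ be a maximal set of sinks whose pairwise resistances exceed $T$, and let $u=|U|$. Suppose $u\ge2$. A closed walk traversing each edge of $\mathcal T$ twice splits into $u$ segments joining distinct points of $U$. Each segment has truncated length at least $T$, so $uT\le2W(T)$ and $u\le k/2$. In all cases, $u\le(k+1)/2$.

Delete the rows and columns indexed by $U$ from the normalized Hessian, and call the remaining eigenvalues $\mu_1\le\mu_2\le\cdots$. Let $\widetilde L$ be the corresponding submatrix of $L$. Every sink $j\notin U$ is within resistance $T$ of a point of $U$, so
\[
(\widetilde L^{-1})_{jj}=\max\big\{f_j^2/f^\top Lf:\ f\ne0,\ f|_U=0\big\}\le T.
\]
Hence $\sum_l1/\mu_l=\sum_{j\notin U}b_j(\widetilde L^{-1})_{jj}\le T$, which gives $\mu_l\ge l/T$. By Cauchy interlacing, $\lambda_k\ge\mu_{k+1-u}\ge k/(2T)$. \qed

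\subsection{Proof of Theorem~\ref{thm:path}}

\begin{lemma}\label{lem:speed}
Fix $b$, and let a dot denote differentiation in $s=\log(1/\eta)$. Then
\[
\osc(\dot y^\star-y^\star)\le(n-1)\log(n\Res),\qquad\frac d{ds}\log\Res\ge-n\log(n\Res)\quad\text{almost everywhere}.
\]
\end{lemma}

\begin{proof}
Put $u=\dot y^\star-y^\star$. Differentiating the formula for $P$ gives
\[
\psi_{ij}:=\frac d{ds}\log P_{ij}=(u_j+\log P_{ij})-\sum_lP_{il}(u_l+\log P_{il}).
\]
Let $\Gamma>0$ be a gap between consecutive values of $u$, and let $Q$ be the set of indices above it. Put $p_i=\sum_{j\in Q}P_{ij}$ and $\chi_i=p_i(1-p_i)$. By~\eqref{eq:poincare}, $\chi:=\sum_ia_i\chi_i=\1_Q^\top L\1_Q\ge1/\Res$.

The sum $\sum_{j\in Q}P_{ij}\psi_{ij}$ equals $\chi_i$ times the difference between the conditional means of $u_j+\log P_{ij}$ on $Q$ and on its complement, under $P_i$. The conditional mean of $\log P_{ij}$ is at least $\log(p_i/n)\ge\log(\chi_i/n)$ on $Q$, and at most zero on the complement. Since $b$ is fixed,
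\[
0=\sum_i\sum_{j\in Q}X_{ij}\psi_{ij}\ge\sum_ia_i\chi_i\Big(\Gamma+\log\frac{\chi_i}n\Big)\ge\chi\Big(\Gamma+\log\frac\chi n\Big),
\]
where the last step is Jensen's inequality. So $\Gamma\le\log(n\Res)$, and summing the gaps proves the first claim.

It follows that $\psi_{ij}\le\osc u+\log n\le n\log(n\Res)$. For fixed $f$,
\[
f^\top\dot Lf=\sum_{i,j}X_{ij}\psi_{ij}(z_{ij}^\top f)^2\le n\log(n\Res)\,f^\top Lf.
\]
Taking $f=L^+(e_j-e_l)$ gives $\dot R(j,l)\ge-n\log(n\Res)R(j,l)$ for all sinks $j,l$. This proves the second claim.
\end{proof}

Let $T\ge4$ and $h=1/(n\log(nT))$. While $\Res\le T$, the lemma shows that $\log\Res$ falls at rate at most $1/h$. If $\Res\ge T$ at some $s$, then $\Res\ge T/e$ on $[s,s+h]$. Take the grid of spacing $h$ that ends at $\log(1/\eta_-)$. A union bound over the grid and Theorem~\ref{thm:main}(i) give
\[
\Pr\Big(\sup_\eta\Res_\eta\ge T\Big)\le\Big(1+n\log(nT)\log\frac{\eta_+}{\eta_-}\Big)\frac{24eM}T\log(e+nT/M).
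\]
This is at most $\delta$ when $T$ is a large constant multiple of $A\log^2A$. \qed

\subsection{Proof of Theorem~\ref{thm:sinkhorn}}

The next lemma combines~\eqref{eq:poincare} with the standard stability of softmax Hessians~\cite{bach,cmtv}.

\begin{lemma}\label{lem:growth}
For any $y$, put $w=\osc(y-y^\star)$ and $G=F(y)-F(y^\star)$. Then
\[
L(y)\succeq e^{-w}L,\qquad\frac{1-e^{-w}}\Res\le\tv{q(y)-b}\le w,\qquad G\ge\frac{e^{-w}+w-1}\Res.
\]
\end{lemma}

\begin{proof}
We have $P(y)\ge e^{-w}P$ entrywise. This gives $\tv{q(y)-b}\le1-e^{-w}\le w$. It also gives the first claim, because a variance is the least mean squared distance to a constant.

Let $f=y-y^\star$ and $\phi(s)=F(y^\star+sf)$. Then $\phi'(0)=0$, and $\phi''(s)\ge e^{-sw}w^2/\Res$ by~\eqref{eq:poincare}. Integrate once and use $\phi'(1)\le w\tv{q(y)-b}$ for the marginal bound. Integrate twice for the bound on $G$.
\end{proof}

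The map~\eqref{eq:sinkhorn} is order preserving and commutes with adding constants, so $w$ never increases. By Jensen's and Pinsker's inequalities, one iteration decreases $G$ by at least
\begin{equation}\label{eq:descent}
\KL(b\,\|\,q)\ge2\tv{q-b}^2\ge2G^2/w^2,
\end{equation}
where the last step uses convexity in the form $G\le w\tv{q-b}$. As in~\cite{dgk}, this gives $G\le w_0^2/(2k)$ after $k$ iterations. After $\lceil\Res w_0\rceil$ iterations, therefore, $G\le w_0/(2\Res)$.

While $w>1$, Lemma~\ref{lem:growth} shows that each iteration decreases $G$ by at least $2(1-e^{-1})^2/\Res^2>1/(2\Res^2)$. Hence $w\le1$ after another $\lceil\Res w_0\rceil$ iterations.

From then on, $w^2/(3\Res)\le G\le1$. By~\eqref{eq:descent}, $G$ contracts by the factor $1-2/(3\Res)$. So $w\le\varepsilon$ after a further $\lceil\frac32\Res\log(3\Res/\varepsilon^2)\rceil$ iterations.

Finally, $q(y^\star)=b$ can be written as $y^\star_j-\log b_j=-\log\sum_i\alpha_ie^{-C_{ij}/\eta}$ with $\alpha_i>0$. The right side has oscillation at most $C_{\max}/\eta$. \qed

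\subsection{Proof of Theorem~\ref{thm:scaling}}

By Theorem~\ref{thm:main}(i),
\[
\E\min\Big\{\sum_s\Res_{\eta_s},\,T\Big\}\le24(S+1)M\log(e+nT/M)\le\delta T/2
\]
when $c_0$ is large. So $\sum_s\Res_{\eta_s}\le T$ with probability at least $1-\delta/2$. By Theorem~\ref{thm:path}, with the same probability, $\log(n\Res_\eta)=O(\log T)$ throughout $[\eta_S,\eta_0]$. Assume both events.

Integrating the derivative of $\eta y^\star_\eta$ gives
\[
y^\star_{\eta/2}-2y^\star_\eta=\int_0^{\log2}2e^{-t}\,(\dot y^\star-y^\star)_{\eta e^{-t}}\,dt.
\]
By Lemma~\ref{lem:speed}, this vector has oscillation $O(n\log T)$. Since $\varepsilon\le1/(2T)$, Lemma~\ref{lem:growth} shows that every stage ends with $w\le\log2$. Each later stage therefore begins with $w_0=O(n\log T)$, and the first begins with $w_0\le1$. By Theorem~\ref{thm:sinkhorn}, stage $s$ takes $O\big(\Res_{\eta_s}(n\log T+\log(1/\varepsilon))\big)$ iterations. Summing over $s$ completes the proof. \qed

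\subsection{Proof of Theorem~\ref{thm:ibsn}}

By induction, $X^k_{ij}=\alpha_i\beta_je^{-kC_{ij}/\eta}$ for some positive $\alpha$ and $\beta$, wherever the inner iterations stopped. After the substitution $y=\log\beta+\gamma/\eta$, the $k$-th subproblem has gradient $g=q(y)-b$ and Hessian $H=L(y)/\eta$, where $q$ and $L(\cdot)$ belong to the parameter $\eta/(k+1)$. Write $\Res=\Res_{\eta/(k+1)}$ and $B=\eta(H_\rho+\|g\|I)$.

By~\eqref{eq:ibsnfacts} and $\|g\|\le2$, we have $B\preceq\frac32I$ and $L(y)\preceq6B$. If $\|g\|_1>1/\Res$, then
\[
B\succeq\eta\|g\|I\succeq\frac\eta{\sqrt n\,\Res}I.
\]
Otherwise, Lemma~\ref{lem:growth} gives $e^{-w}\ge\frac12$ and $L(y)\succeq L/2$. Then~\eqref{eq:poincare} gives $B\succeq I/(3n\Res)$ on $\1^\perp$. This proves the first claim. The second follows from Theorem~\ref{thm:path} on $[\eta/K,\eta]$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

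Divide $[0,1]$ into consecutive \emph{cells} $I_i$ of lengths $a_i$, and mark the \emph{points} $B_j=b_1+\dots+b_j$. The cost is strictly Monge, so~\eqref{eq:ot} has the unique solution
\[
X^\circ_{ij}=\big|I_i\cap[B_{j-1},B_j]\big|.
\]
For each $b$, the entropic solution tends to $X^\circ$ as $\eta\to0$, and the eigenvalues converge. It suffices to prove the bounds for $X^\circ$ with probability strictly greater than $0.9$.

Identify $f\in\R^n$ with the step function equal to $f_j$ on $(B_{j-1},B_j)$. Then $f^\top Df=\int_0^1f^2$, and its \emph{energy} is
\[
f^\top Lf=\sum_i\min_{t\in\R}\int_{I_i}(f-t)^2.
\]

\begin{lemma}\label{lem:ramp}
Place $N_0$ independent uniform points in an interval $J$. Let $I\subset J$ be a union of consecutive cells of equal length $\alpha$, with $N_0\alpha/|J|\le5$. Suppose $N=N_0|I|/|J|$ exceeds a sufficiently large absolute constant. With probability at least $0.99$, there is a step function that rises from $0$ to $1$, jumps only at points in $I$, and has energy $O(\alpha/(N\log N))$.
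\end{lemma}

\begin{proof}
At a point of $I$ with relative position $x\in(0,1)$ in its cell, place a jump of height $h(x)=1/\max\{x,N^{-1/2}\}$. The total rise has mean $\mu=N(1+\frac12\log N)$ and variance at most $2N^{3/2}$. It is at least $\mu/2$ with probability at least $1-8N^{-1/2}$.

Comparing with the value at the right end of each cell bounds the energy by
\[
\alpha\sum h(x)h(x')\min\{x,x'\},
\]
where the sum is over ordered pairs of points in a common cell. A diagonal term is at most $h(x)$. An off-diagonal term is at most $1/\max\{x,x'\}$, which has mean $2$, and the expected number of such terms is at most $5N$. The expected energy is therefore at most $\alpha(\mu+10N)\le11\alpha\mu$. Apply Markov's inequality and divide the function by its total rise.
\end{proof}

(i) The points are $n-1$ independent uniform samples from $[0,1]$, and $\alpha=1/m$. Choose $2(k+1)$ disjoint triples of adjacent blocks, each block consisting of $\lfloor m/(6k+6)\rfloor$ cells. A block has length $\Theta(1/k)$ and $N=\Theta(n/k)$, which is large when $c$ is small.

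Call a triple good if Lemma~\ref{lem:ramp} succeeds on both outer blocks. By Markov's inequality, at least $k+1$ triples are good with probability at least $0.96$. For a good triple, the difference of its two ramps equals $1$ on the middle block and vanishes outside the triple. Its Rayleigh quotient is $O\big(k^2/(mn\log(en/k))\big)$. Different triples use different cells, so these functions are orthogonal for both $D$ and $L$. The min--max principle gives the bound on $\lambda_k$.

(ii) Let $m-2$ equal cells tile $[\frac12-2\sigma,\frac12+2\sigma]$, and let the first and last cells cover the rest. Put $J=[B_1,B_{n-1}]$ and $\ell=|J|$, and let $\zeta$ be the distance from $\frac12$ to $J$. Then $\tv{b-\bar b}=\ell+\zeta$. Given $J$, the other $n-3$ points are therefore independent and uniform in $J$. The endpoints of $J$ have density proportional to $\ell^{n-3}e^{-n(\ell+\zeta)/\sigma}$.

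Without the restriction $J\subset[0,1]$, the length $\ell$ would be a mixture of Gamma laws of rate $n/\sigma$ and shapes $n-1$ and $n-2$. The distance $\zeta$ would be zero or exponential of the same rate. Hence $\ell/\sigma\to1$ and $\zeta/\sigma\to0$ in probability as $n\to\infty$, uniformly in $\sigma\le1/8$. In particular, the restriction has probability tending to one, and these limits persist under it.

With probability tending to one, $J$ lies in the tiled window and $\ell\ge0.9\sigma$. Apply Lemma~\ref{lem:ramp} to the cells inside $J$, with $\alpha=4\sigma/(m-2)$ and $N=\Theta(n)$. It gives $f$ with $f_1=0$, $f_n=1$ and energy $O(\sigma/(mn\log n))$. Since $\Var_b(f)\ge b_1b_n\ge1/16$, the bound on $\lambda_1$ follows. \qed

\subsection{Proof of Theorem~\ref{thm:stage}}

We keep the cells and points of the previous proof. The starting error will differ by order $n$ between the two sides of a cut, and one Sinkhorn iteration will be able to correct very little of it.

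\paragraph{The instance.} Let $h=\lfloor n/2\rfloor$. Put $\bar b_j=1/(2h)$ for $j\le h$ and $\bar b_j=0$ for $h<j<n$, and take
\[
\nu(b)\propto\exp\Big(-\frac{\Lambda_0}2\sum_{j<n}|b_j-\bar b_j|\Big).
\]
Its roughness is at most $\Lambda_0$. Up to conditioning on an event of probability $1-o(1)$, the deviations $b_j-\bar b_j$ for $j<n$ are independent with scale $2/\Lambda_0$. They are Laplace for $j\le h$ and exponential for $j>h$. We compute probabilities under this product law.

Let $\theta>0$ be a small absolute constant, chosen below. Place cell boundaries at $(j-\theta)/(2h)$ for $j\le h$. Tile the window $[\frac12-3n/\Lambda_0,\frac12+3n/\Lambda_0]$ by $m-h-2$ cells of equal length $\alpha=\Theta(n/(m\Lambda_0))$. There are $m$ cells in total. With probability $1-o(1)$, each $B_j$ with $j<h$ has relative position $\theta+o(1)$ in its cell, the points $B_h,\dots,B_{n-1}$ lie in the window, and $B_{n-1}-B_h=\Theta(n/\Lambda_0)$.

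\paragraph{The initial error.} Write $P^\eta$ for the optimal $P$ at parameter $\eta$, and $P^\circ$ for its limit. The initial error $f=2y^\star_\eta-y^\star_{\eta/2}$ satisfies $P^{\eta/2}_{ij}\propto(P^\eta_{ij})^2e^{-f_j}$ in each row. The support of $P^\circ$ is almost surely connected. As $\eta\to0$, the vector $f$ therefore converges modulo constants to a vector satisfying
\begin{equation}\label{eq:initial}
f_j-f_l=\log(P^\circ_{ij}/P^\circ_{il})\qquad\text{whenever }P^\circ_{ij},P^\circ_{il}>0.
\end{equation}
The error iteration is continuous in $P$ and $f$, and its oscillation is nonincreasing. It suffices to show that the limiting iteration, with matrix $P^\circ$, still has $\osc f>1$ after $\Omega(mn\Lambda_0)$ steps, with probability greater than $1/2$.

For $j<h$, \eqref{eq:initial} gives $f_{j+1}-f_j=\log\frac{1-\theta}\theta+o(1)$. For $j\ge h$, let $x_j$ be the distance from $B_j$ to the left end of its cell. Then
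\[
|f_{j+1}-f_j|\le\log\big(\alpha/\min\{b_j,b_{j+1},x_j,\alpha-x_j\}\big).
\]
Since $\alpha=O(1/\Lambda_0)$, the variables $b_j$, $b_{j+1}$ and $B_j\bmod\alpha$ have densities $O(1/\alpha)$. The right side thus has expectation $O(1)$. With probability at least $0.9$, these increments have absolute sum $O(n)$, with a constant independent of $\theta$.

Given $B_h$ and $B_{n-1}$, the points between them are independent and uniform. With probability at least $0.9$, some $j_0>h$ therefore has
\[
x:=x_{j_0}=O(\alpha/n)=O\big(1/(m\Lambda_0)\big).
\]
Let $Q=\{1,\dots,j_0\}$. Both $Q$ and its complement have $b$-mass at least $1/3$. If $\theta$ is small enough, the $b$-weighted average of $f$ on $Q^c$ exceeds that on $Q$ by at least $n$.

\paragraph{The drift.} Every cell to the left of the one containing $B_{j_0}$ ships only to $Q$. Hence $\sum_{j\in Q}(b_j-q_j)\le x$ at every iterate. The numbers $b_j\log(b_j/q_j)-b_j+q_j$ are nonnegative and sum to $\KL(b\,\|\,q)$, so
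\[
\sum_{j\in Q}b_j\log\frac{b_j}{q_j}\le x+\KL(b\,\|\,q),\qquad\sum_{j\notin Q}b_j\log\frac{b_j}{q_j}\ge-x.
\]
By~\eqref{eq:descent}, the terms $\KL(b\,\|\,q)$ sum over all iterations to at most the initial objective gap. By~\eqref{eq:initial}, that gap is
\[
\sum_ia_i\Big(\log\sum_j(P^\circ_{ij})^2-\sum_jP^\circ_{ij}\log P^\circ_{ij}\Big)\le\log n.
\]
After $k$ iterations, the two averages therefore still differ by at least $n-6kx-3\log n$. This exceeds $1$ for all $k\le n/(12x)$, and $n/(12x)=\Omega(mn\Lambda_0)$. The events used hold together with probability at least $0.8-o(1)$. \qed

\end{document}
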